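# The Second-Order Regret of Dynamic Pricing with Partially Linear Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

For the demand model $bp+g(x)$, Bu, Simchi-Levi and Wang showed that the optimal regret is $\widetilde\Theta(\sqrt T\vee T^{d/(d+2\beta)})$. The first term pays for the price variation needed to learn $b$, and the second for errors in estimating $g$. Those errors also make prices vary, so we ask how much of their cost can be recovered by using them to learn $b$. For $g$ in a Sobolev ball, Gaussian noise and uniform contexts, we give the exact answer whenever $d\ne2\beta$. If $d<2\beta$, the optimal regret is $\sigma\|p^*\|_{L^2}\sqrt T$ plus a term of order $T^{d/(d+2\beta)}$, whose minimax constant we determine. This term is strictly smaller than the regret of a seller who knows $b$, and their ratio tends to zero as $\beta/d$ grows. If $d>2\beta$, the minimax regret is asymptotically that of a seller who knows $b$.

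## 1 Introduction

A seller with partially linear demand must learn a price coefficient and a nonparametric baseline. Bu, Simchi-Levi and Wang [1] learn the coefficient from random price shocks and the baseline from local averages. Their regret bound is the sum of the two costs, and its order is optimal up to logarithms.

The order cannot tell us whether the two costs really add. While the baseline is being learned, similar customers are charged different prices, which is an experiment that the seller has already paid for. Can it replace some of the shocks, and what does the baseline then cost?

Formally, in each period $t\le T$ the seller observes an independent uniform context $x_t\in[0,1]^d$, charges $p_t\in[\underline p,\overline p]\subset(0,\infty)$, and observes
$$D_t=bp_t+g(x_t)+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2)\ \text{i.i.d.}$$
An admissible policy $\pi$ may use the history, $x_t$ and external randomness. Write $\theta=-b$ and $\kappa=1/(2\theta)$. The optimal price is $p^*=\kappa g$, and the regret is
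$$R^\pi(T)=\theta\sum_{t\le T}\mathbb E\,(p_t-p^*(x_t))^2 .$$

Let $\phi_1=1,\phi_2,\dots$ be the real orthonormal trigonometric basis, ordered by the length of the frequency $k_j$, with each cosine next to its sine. Put $a_j=|2\pi k_j|^{2\beta}$ and $g_j=\langle g,\phi_j\rangle$. We write $\|\cdot\|$ for the $L^2$ norm. As is customary for exact constants, we replace the Hölder ball of [1] by a Sobolev ball, with any $\beta>0$.

**Assumption 1** *We have $\sum_ja_jg_j^2\le L^2$, $\theta\in[\underline\theta,\overline\theta]$ and $p^*(x)\in[p_-,p_+]$ for all $x$, where $0<\underline\theta<\overline\theta$ and $\underline p<p_-<p_+<\overline p$. The seller knows these intervals and $T,\sigma,\beta,L$.*

With $v_d$ the volume of the unit ball, define
$$r=\frac{2\beta}d,\qquad\alpha=\frac d{d+2\beta},\qquad N=\Big(\frac{v_d^{\,r}L^2T}{(2\pi)^{2\beta}\sigma^2}\Big)^{\alpha}.$$
We study the normalized *excess regret*
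$$\mathcal E_T^\pi=\sup_{b,g}\frac{4|b|}{\sigma^2N}\Big(R^\pi(T)-\sigma\|p^*\|\sqrt T\Big),\qquad\mathcal E_T=\inf_\pi\mathcal E^\pi_T .$$

### 1.1 Main results

**The constants.** Let $m(t)=e^{1-1/t}$ on $(0,1]$. For $s>0$, let $U_s$ solve
$$U'=U^2-t^{-2}\Big(U+\frac1{t+1/s}\Big),\qquad U(1)=0,$$
and set
$$Q(s)=2+\inf_{\substack{c\in C^1[0,1]\\c(1)=1}}\int_0^1m\Big[st^2c'^2+\frac{(tc'-c)^2}t+U_sc^2\Big]dt,\qquad\Psi(s)=\frac{sQ(s)}{s+Q(s)},\tag{1}$$
with $\Psi(0)=0$. The function $(1-t)/t^2$ solves the equation with $1/s=0$. By comparison, $U_s$ exists on $(0,1]$ and $0\le U_s\le(1-t)/t^2$. Taking $c\equiv1$ gives $2\le Q\le3$.

For a function $f$ on $[0,\infty)$, put
$$f^\#(y)=\sup_{s\ge0}\,(f(s)-ys),\qquad I_f=\int_0^1f^\#(u^r)\,du,\qquad\Gamma[f]=(r+1)(I_f/r)^{1-\alpha}.$$
Our two constants are $\Gamma=\Gamma[\Psi]$ and $\Gamma_0=\Gamma[\log(1+\cdot)]$.

**Exact excess regret.** Theorems 1–4 give
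$$\lim_{T\to\infty}\mathcal E_T=\begin{cases}\Gamma,&d<2\beta,\\ \Gamma_0,&d>2\beta.\end{cases}\tag{2}$$
Thus for $d<2\beta$ one policy has regret at most
$$\sigma\|p^*\|\sqrt T+(\Gamma+o(1))\frac{\sigma^2N}{4|b|}$$
on every instance, and $\Gamma$ cannot be lowered. For $d=2\beta$ we prove only that all limit points of $\mathcal E_T$ lie in $[\Gamma,\Gamma_0]$.

The limits do not depend on the intervals in Assumption 1. Shrinking those intervals shows that the ordinary minimax regret is asymptotic to $\sigma p_+\sqrt T$ if $d<2\beta$, and to $\Gamma_0\sigma^2N/(4\underline\theta)$ if $d>2\beta$.

**The two costs do not add.** A seller who knows $b$ has minimax regret $(\Gamma_0+o(1))\sigma^2N/(4|b|)$. Direct integration gives $I_f=r^2/(r+1)$ for $f=\log(1+s)$, and $I_f=qr^2/((r+1)(r+2))$ for $f=sq/(s+q)$. Hence
$$\Big(\frac2{r+2}\Big)^{1-\alpha}\le\frac\Gamma{\Gamma_0}\le\Big(\frac3{r+2}\Big)^{1-\alpha}.\tag{3}$$
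The right side is below one precisely when $d<2\beta$. In that regime, the baseline costs as much per period as pricing from an optimal offline estimate built on between $T/3$ and $T/2$ observations.

### 1.2 Related work

**Context-based dynamic pricing.** The closest work is [1], with its journal successor [2]. Random price shocks come from Nambiar, Simchi-Levi and Wang [3]. Chai et al. [4] explore early around a pilot price and obtain dimension-free $\widetilde\Theta(\sqrt T)$ regret for linear demand. Recent papers such as [5, 6] find optimal exponents in other semiparametric pricing models. These results concern rates, and we know of no earlier exact second-order term for a model of this kind. Qiang and Bayati [7] observed that errors in estimating covariate effects can serve as exploration, in a linear model with known demand at an incumbent price.

**Exact constants in estimation.** Linear shrinkage and Gaussian least favorable priors on ellipsoids are due to Pinsker [8]. The constant $\Gamma_0$ is the familiar water-filling counterpart for cumulative loss (compare [9]), and we use it as a benchmark. Golubev and Härdle [10] found a second-order minimax term for estimating the linear coefficient of a partially linear model. In their problem the design is neither chosen nor paid for.

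**Incidental parameters.** Estimating a common slope alongside many intercepts is the Neyman–Scott problem, and feedback into the regressor creates the bias described by Nickell [11]. We remove it by projecting the score, following Lindsay [12]. Our lower bound uses the integration by parts behind the van Trees inequality [13], which Keskin and Zeevi [14] applied to pricing.

Table 1: Results for the demand model $bp+g(x)$

| Source | Setting | Optimal regret |
|---|---|---|
| [1] | Hölder, $\beta\le1$ | $\widetilde\Theta(\sqrt T\vee T^\alpha)$ |
| Section 2 | Sobolev, $d<2\beta$ | $\sigma\Vert p^*\Vert\sqrt T+(\Gamma+o(1))\sigma^2N/(4\theta)$ |
| Section 3 | Sobolev, $d>2\beta$ or $b$ known | $(\Gamma_0+o(1))\sigma^2N/(4\theta)$ |

## 2 Dynamic Pricing with Smooth Contextual Effect

From now on $\sigma=1$, which follows by rescaling demand. For $f=\Psi$ or $f=\log(1+\cdot)$, put $N_1=\lceil(r/I_f)^\alpha N\rceil$ and $y_j=a_j/a_{N_1}$. Since $|k_j|\sim(j/v_d)^{1/d}$, a Riemann sum gives
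$$T\sum_jy_jg_j^2+\sum_{2\le j\le N_1}f^\#(y_j)\le(\Gamma[f]+o(1))N.\tag{4}$$
In this section $f=\Psi$. The algorithm has three ingredients: an identity for the regret, early shocks, and unbiased scores from the high frequencies.

**An identity for the regret.** For an integer $K$ and $0\le k<K$, define
$$m_K=1,\qquad m_k=\frac{k(k+1)}{K+k(k+1)}\,m_{k+1},\qquad\omega_k=m_{k+1}-m_k,\qquad\lambda_k=\frac kK+\frac1{k+1}.$$
The weights $\omega_k$ are positive and sum to one.

**Lemma 1** *For reals $e_1,\dots,e_K$, let $\bar e_k$ be the mean of the first $k$, with $\bar e_0=0$. Let $J_k=\sum_{i\le k}(e_i-\bar e_k)^2$ and $\hat e_k=\bar e_k+\lambda_k(e_{k+1}-\bar e_k)$. Then*
$$\sum_{k=1}^Ke_k^2=\sum_{k=0}^{K-1}\omega_k\big(K\hat e_k^2+J_k\big),\qquad\sum_{k=0}^{K-1}\omega_k\bar e_k=\sum_{k=0}^{K-1}\omega_k\Big(\frac K{k+1}-1\Big)\hat e_k .$$

Think of $e_k$ as a pricing error. The first identity writes the regret as an average of static tradeoffs between an estimation error $\hat e_k$ and the price dispersion $J_k$. Information that arrives at time $tT$ helps in the later terms, whose total weight tends to $1-e^{1-1/t}$.

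The identity also prescribes the price. To make $\hat e_k$ the error of her best estimate, the seller should move from her average past price by about $1/t$ times the gap to that estimate. In other words, she should overshoot.

**Early shocks.** Shocks of total variance $v$ at the start lead to regret of about $\theta(v+T\kappa^2\|p^*\|^2/v)$. The best choice is
$$V=\kappa\|p^*\|\sqrt T .$$
Fix $\rho>0$ with $[p_--2\rho,p_++2\rho]\subset[\underline p,\overline p]$, and put $n^*=V/\rho^2$. Choose constants $c_1,c_2>0$ such that $2c_1\sqrt T\le n^*\le c_2\sqrt T/2$ on every instance.

**Unbiased scores.** Over $K$ stages, one frequency produces data close to $z=\gamma\mathbf 1+w$ with $w\sim\mathcal N(0,I_K)$. A *design* consists of:

- a strictly lower triangular matrix $\Lambda$, which turns past data into prices;
- scores $\psi_k(z)=z^\top A_kz-\operatorname{tr}A_k$ for $1\le k<K$, where $A_k$ is symmetric, involves only the first $k$ coordinates, and satisfies $\mathbf 1^\top A_k\mathbf 1=0$.

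These scores have mean zero for every $\gamma$. The *cost* of a design is its pricing error less the value of its scores:
$$\mathbb E|\Lambda z-\gamma\mathbf 1|^2-\sum_{k=1}^{K-1}\omega_k\,\mathbb E\big[2\nabla\psi_k(z)\cdot\Lambda z-\psi_k(z)^2\big]=C_0+C_1K\gamma^2.\tag{5}$$
The left side is affine in $\gamma^2$, which defines $C_0$ and $C_1$. Let $\Psi_K(s)$ be the infimum of $C_0+C_1s$ over designs.

**Lemma 2** *We have $\Psi_K\to\Psi$ pointwise, and $\Psi$ is continuous and concave. For $y,\epsilon>0$ and all large $K$, some design has $C_1\le y$ and $C_0\le\Psi^\#(y)+\epsilon$.*

Fix a small $\epsilon>0$, and let $N_0=\lceil\epsilon N\rceil$ and $\mathcal H=\{j:N_0<j\le N_1\}$. Round the $y_j$ down to a fine finite grid. Lemma 2 then gives a $K$ and a finite set of designs, independent of $T$, such that each $j\in\mathcal H$ can be assigned one with
$$C_1^j\le y_j,\qquad C_0^j\le\Psi^\#(y_j)+\epsilon.\tag{6}$$

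---
**Algorithm 1: Pricing with Recycled Estimation Errors**

1. **Base price.** Start with $\hat\theta_1=\overline\theta$ and $\hat p_1\equiv p_-$. Epoch $i$ consists of the periods $2^i\le t<2^{i+1}$. In epoch $i\ge1$, put $M_i=\lceil2^{i\alpha}\rceil\wedge N_0$ and use
$$\hat\theta_t=\vartheta(n_0\wedge(2^i-1)),\qquad\hat g_t=\sum_{j\le M_i}\frac{\phi_j}{2^{i-1}}\sum_{u\in\text{epoch }i-1}(D_u+\hat\theta_tp_u)\phi_j(x_u),$$
$$\hat p_t=\operatorname{Proj}\big(\hat g_t/(2\hat\theta_t),\,[\underline p+\rho,\overline p-\rho]\big).$$
Charge $\hat p_t(x_t)$ plus the terms in steps 2 and 3.

2. **Shocks.** For $t\le n_0$ add $\rho\chi_t$, where the $\chi_t$ are independent fair signs, and let
$$\vartheta(l)=\operatorname{Proj}\Big(-\frac1{\rho l}\sum_{t\le l}\chi_t\big(D_t-\hat\theta_t\hat p_t(x_t)\big),\ [\underline\theta/2,2\overline\theta]\Big).$$
Initially $n_0=\infty$. At the last epoch start $t=n_1+1\le c_1\sqrt T$, set
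$$n_0=\Big\lceil\operatorname{Proj}\big(\|\hat g_t\|\sqrt T/(4\hat\theta_t^2\rho^2),\ [c_1\sqrt T,c_2\sqrt T]\big)\Big\rceil .$$
Write $\hat\theta=\vartheta(n_0)$ and $\hat\kappa=1/(2\hat\theta)$.

3. **Stages.** Let $n=\lfloor(T-T/\log T)/K\rfloor$, and divide the last $Kn$ periods into $K$ equal stages. Let $\tilde p$ be the base price in the first of these periods, and put $\phi_\star=\tilde p/\|\tilde p\|$ and $S_0=0$. In stage $k$, with bars denoting running means, set
$$v_{kj}=\hat\kappa(\Lambda^jz_{\cdot j})_k\quad(j\in\mathcal H),\qquad v_{k\star}=\bar v_{k-1,\star}+\frac{S_{k-1}/\sqrt K-\bar v_{k-1,\star}}{\lambda_{k-1}}.$$
If $|v_k|>T^{1/4}$, reset $v_k=0$. Add $n^{-1/2}\sum_{j\in\mathcal H\cup\{\star\}}v_{kj}\phi_j(x_t)$ to the price. After the stage, compute
$$z_{kj}=n^{-1/2}\sum_{t\in\text{stage }k}\big(D_t+\hat\theta p_t-2\hat\theta\tilde p(x_t)\big)\phi_j(x_t),$$
$$S_k=\hat\kappa\sum_{j\in\mathcal H}\psi_k^j(z_{\cdot j})+\sum_{i\le k}(v_{i\star}-\bar v_{k\star})z_{i\star}\qquad(k<K).$$
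---

When $d<2\beta$, the term added in step 3 is $O(\sqrt N\,T^{-1/4})=o(1)$, so all prices are feasible for large $T$. The lemmas are proved in Appendix A, and the upper bound in Appendix B.

**Theorem 1** *If $d<2\beta$, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\mathcal E_T^\pi\le\Gamma+C\epsilon\log(1/\epsilon),$$
*where $C$ does not depend on $\epsilon$.*

The scores change the price by much less than the error that the shocks leave behind. They matter because they are correlated with that error. The corrections $v_{k\star}$ create further price dispersion, and the second sum in $S_k$ recovers its cost exactly to this order.

The matching lower bound is proved in Appendix C.

**Theorem 2** *For every $d$ and $\beta$, $\liminf_{T\to\infty}\mathcal E_T\ge\Gamma$.*

The proof needs more than Pinsker's prior. A seller who knew the variances of the Fourier coefficients could extract information about $b$ from the amplitude of the observed demand. We therefore make those variances random too.

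## 3 Dynamic Pricing with Rough Contextual Effect or Known Slope

Now take $f=\log(1+\cdot)$ in (4). Put $\tau_1=\sqrt N$. For $j\ge2$, put $\tau_j=Ty_j/(1-y_j)$ if $y_j<1$, and $\tau_j=\infty$ otherwise.

---
**Algorithm 2: Pricing with Recursive Shrinkage**

1. If $\theta$ is known, set $\hat\theta=\theta$. Otherwise obtain $\hat\theta$ by running steps 1 and 2 of Algorithm 1 for $\lceil c_2\sqrt T\rceil$ periods.
2. Restart the clock with $\hat g_0=0$. Charge $p_t=\operatorname{Proj}(\hat\kappa\hat g_{t-1}(x_t),[\underline p,\overline p])$ and update
$$\hat g_{t,j}=\hat g_{t-1,j}+\frac{(D_t+\hat\theta p_t-\hat g_{t-1}(x_t))\phi_j(x_t)}{t+\tau_j}.$$
---

**Theorem 3** *If $d\ge2\beta$, Algorithm 2 has $\limsup\mathcal E_T^\pi\le\Gamma_0$. If $b$ is known, then for every $d$ and $\beta$ it has $\sup_{b,g}4|b|R^\pi(T)\le(\Gamma_0+o(1))N$.*

**Theorem 4** *For every $d$ and $\beta$, $\inf_\pi\sup_{b,g}4|b|R^\pi(T)\ge(\Gamma_0-o(1))N$, even if the policy is told $b$.*

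Both are proved in Appendix D. Since $\sqrt T=o(N)$ when $d>2\beta$, they complete (2).

## 4 Numerical Values

The following intervals evaluate (3), rounded outward. No simulation is involved.

| $\beta/d$ | 1 | 2 | 4 |
|---|---|---|---|
| $\Gamma/\Gamma_0$ | 0.62–0.83 | 0.41–0.58 | 0.23–0.35 |

With one context and one derivative, at least 17% of the cost of learning $g$ is recovered. With two derivatives, at least 42% is recovered.

## 5 Conclusion

When $d<2\beta$, errors in estimating the baseline can do part of the work of price experiments, and (1) gives their exact net cost. The constant at $d=2\beta$ remains open, although our bounds there differ by a factor of at most $\sqrt{3/2}$. The results are asymptotic, and the algorithms use $\beta$, $L$ and $\sigma$. We do not know whether $\Gamma$ can be attained without this knowledge.

## Appendix A. Proofs of Lemmas 1 and 2

### A.1. Proof of Lemma 1

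Let $\Phi_k=K\bar e_k^2+J_k$ and $u=e_{k+1}-\bar e_k$. From $\bar e_{k+1}=\bar e_k+u/(k+1)$ and $J_{k+1}=J_k+ku^2/(k+1)$, we get
$$\Phi_{k+1}-\Phi_k=\frac K{k+1}(2\bar e_ku+\lambda_ku^2)=\frac{K\hat e_k^2+J_k-\Phi_k}{(k+1)\lambda_k}.$$
Since $1/((k+1)\lambda_k)=\omega_k/m_{k+1}$, this says $m_{k+1}\Phi_{k+1}-m_k\Phi_k=\omega_k(K\hat e_k^2+J_k)$. Summing gives the first identity.

In the same way, $m_k\bar e_k=\sum_{i<k}\omega_i\hat e_i$. The second identity follows from $\omega_k/m_k=K/(k(k+1))$ by exchanging sums. ∎

We record two consequences of $m_k^{-1}=\prod_{i=k}^{K-1}(1+K/(i(i+1)))$.

- For fixed $t_1>0$, both $m_k-m(k/K)$ and $K\omega_k-m'(k/K)$ tend to zero uniformly in $k\ge t_1K$.
- Using $\log(1+x)\ge x/2$ on $[0,1]$,
$$m_k\le e^{-(K/k-1)/2}\qquad\text{for }k\ge\sqrt K.\tag{7}$$

### A.2. Proof of Lemma 2

**Optimal scores.** Let $\tau=K/s$ and draw $\gamma\sim\mathcal N(0,1/\tau)$, so that the average of (5) is $C_0+C_1s$. Write
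$$v=\Lambda z,\quad P_k=\sum_{i\le k}v_i,\quad Z_k=\sum_{i\le k}z_i,\quad\nu_k=\mathbb EZ_k^2=\frac{k(k+\tau)}\tau .$$
Let $\mu=\Lambda\mathbf 1$ and $c_k=k^{-1}\sum_{i\le k}\mu_i$, and let $h_k\in\mathbb R^k$ be the sum of the first $k$ rows of $\Lambda$. Then $\mathbb EP_kZ_k=c_k\nu_k$. Put
$$\ell=\sum_{i\le k}v_iz_i-\frac{P_kZ_k}{k+\tau}=\mathbb E\Big[\sum_{i\le k}v_iw_i\,\Big|\,z_1,\dots,z_k\Big],\qquad H=\frac{Z_k^2}{\nu_k}-1 .$$
Gaussian integration by parts gives $\mathbb E\psi\ell=\mathbb E\nabla\psi\cdot v$ for every polynomial $\psi(z_1,\dots,z_k)$. As $\operatorname{tr}\Lambda=\operatorname{tr}\Lambda^2=0$, it follows that
$$\mathbb E\ell=0,\quad\mathbb E\ell^2=\mathbb E\Big[\sum_{i\le k}v_i^2-\frac{P_k^2}{k+\tau}\Big],\quad\mathbb E\ell H=2c_k,\quad\mathbb EH^2=2 .$$

A quadratic form plus a constant is an admissible score exactly when it is orthogonal to $1$ and $\gamma^2$. Since $\mathbb E[\gamma^2\mid z_1,\dots,z_k]$ is a nonconstant affine function of $H$, this is the same as orthogonality to $1$ and $H$. Hence $2\mathbb E\psi\ell-\mathbb E\psi^2$ is maximized at $\psi=\ell-c_kH$, with value $\mathbb E\ell^2-2c_k^2$.

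For a real parameter $\kappa$, define
$$\mathcal J^0_K(\Lambda,\kappa;s)=\sum_k\mathbb E(v_k-\kappa\gamma)^2-\sum_k\omega_k\mathbb E\Big[\sum_{i\le k}v_i^2-\frac{P_k^2}{k+\tau}\Big].\tag{8}$$
We have $\sum_{k\ge i}\omega_k=1-m_i$, $\mathbb EP_k\gamma=kc_k/\tau$ and $\mathbb EP_k^2=c_k^2\nu_k+|h_k-c_k\mathbf 1|^2$. Therefore
$$\mathcal J_K^0=\sum_km_k\Big[\frac{(\mu_k-\kappa)^2}\tau+|\Lambda_{k\cdot}|^2\Big]+\sum_k\omega_k\Big[\frac{k(c_k-\kappa)^2}\tau+\frac{|h_k-c_k\mathbf 1|^2}{k+\tau}\Big].\tag{9}$$
This is a nonnegative quadratic form in $(\Lambda,\kappa)$, and it is nondecreasing in $s$. We have shown that
$$\Psi_K(s)=\inf_\Lambda\Big\{\mathcal J_K^0(\Lambda,1;s)+2\sum_k\omega_kc_k^2\Big\}.\tag{10}$$

**The continuous problem.** Let $h_t\in L^2[0,1]$ be an $H^1$ path with $h_t$ supported on $[0,t]$. Put $c(t)=t^{-1}\int h_t$ and $\mu=(tc)'$. A superscript $\perp$ denotes subtraction of the mean on $[0,t]$, and norms are taken on that interval. The continuous version of the objective in (10) has integrand
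$$F=m\Big[s(\mu-1)^2+\frac{\mu^2}t+\|\dot h_t^\perp\|^2\Big]+m'\Big[st(c-1)^2+2c^2+\frac{\|h_t^\perp\|^2}{t+1/s}\Big].$$
Differentiating $\|h_t^\perp\|^2=\|h_t\|^2-tc^2$ gives $2\langle h_t^\perp,\dot h_t^\perp\rangle+c^2$. Also $(mU_s)'=mU_s^2-m'/(t+1/s)$. Completing squares,
$$F=m\Big[st^2c'^2+\frac{(tc'-c)^2}t+U_sc^2+\|\dot h_t^\perp+U_sh_t^\perp\|^2\Big]+\frac d{dt}\Big[m\big(st(c-1)^2+2c^2-U_s\|h_t^\perp\|^2\big)\Big].\tag{11}$$
Note also that $\min_x\{s(x-1)^2+Q(s)x^2\}=\Psi(s)$.

**Upper limit.** Take a near minimizer in (1), multiplied by the minimizing $x$. Cut it off smoothly near zero. This costs arbitrarily little, because $m$ and $mU_s$ vanish there to infinite order. Call the result $c$, and solve
$$\dot h_t(u)=\mu(t)/t-U_s(t)(h_t(u)-c(t)),\qquad h_u(u)=0,\quad u\le t .$$
Then $\int h_t=tc(t)$, and the term $\|\dot h_t^\perp+U_sh_t^\perp\|^2$ in (11) vanishes. The kernel $\dot h$ is continuous on the closed triangle. Taking $\Lambda_{ki}=\dot h_{k/K}(i/K)/K$ for $i<k$ and passing to the limit in (9) gives $\limsup\Psi_K\le\Psi$.

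**Lower limit.** The zero design shows $\Psi_K(s)\le s$. Take any $\Lambda$ whose objective is at most $s+1$. Regard each $h_k$ as a step function on $[0,1]$ and interpolate linearly in $t=k/K$.

Fix $t_1\in(0,1/2)$. By (9) and (10), these paths are bounded in $H^1([t_1,1];L^2)$, uniformly in $K$, and so are uniformly Hölder continuous. The objective is therefore at least $\int_{t_1}^1F-o(1)$.

Since $m=t^2m'$, some $t_2\in[t_1,2t_1]$ has $m\cdot(st(c-1)^2+2c^2)\le Ct_1$ at $t=t_2$, with $C$ depending only on $s$. Integrate (11) over $[t_2,1]$. Extending $c$ as a constant on $[0,t_2]$ adds at most $m(t_2)c(t_2)^2$ to the integral in (1). By density of $C^1$ in $H^1$, the objective is at least $\Psi(s)-2Ct_1-o(1)$. Thus $\Psi_K\to\Psi$.

**Existence of designs.** Every design has $C_0+C_1s\ge0$ for all $s>0$. So $C_0$ and $C_1$ are nonnegative quadratic polynomials in the design, hence convex. Each $\Psi_K$ is concave, nondecreasing and at most $s$, hence 1-Lipschitz. The convergence is therefore locally uniform, and $\Psi$ is continuous and concave.

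For large $K$ we have $\Psi_K(4/y)<4$, because $\Psi\le3$. So some design has $C_1<y$, and Lagrange duality gives
$$\inf\{C_0:C_1\le y\}=\sup_{s\ge0}(\Psi_K(s)-ys).$$
By concavity, the supremum may be restricted to $s\le4/y$. It therefore converges to $\Psi^\#(y)$. ∎

## Appendix B. Proof of Theorem 1

Write $X=O_*(a)$ if for every $q$ there is a $C$ with $(\mathbb E|X|^q)^{1/q}\le Ca\log^CT$, uniformly over instances and periods. These constants may depend on $\epsilon$ and the designs. An event is *negligible* if its probability is $O(T^{-q})$ for every $q$. All our variables have polynomially bounded moments, so negligible events may be ignored.

Martingale estimates use the Burkholder–Rosenthal inequality [15]. For Hilbert-valued martingale differences $Y_t$ and $q\ge2$, the $L^q$ norm of $\max_k|\sum_{t\le k}Y_t|$ is at most $C_q$ times that of $(\sum_t\mathbb E_{t-1}|Y_t|^2)^{1/2}+\max_t|Y_t|$.

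Put $\delta_t=\hat\theta_t-\theta$, $\delta=\hat\theta-\theta$ and $p^\dagger=g/(\theta+\hat\theta)$. Let $\pi_t(\cdot)$ be the price function in period $t$, excluding the shock. Then
$$R^\pi(T)/\theta=\rho^2\mathbb En_0+\sum_t\mathbb E\|\pi_t-p^*\|^2.\tag{12}$$

### B.1. The shocks

This subsection holds for every $\alpha\in(0,1)$.

Before projection, $\vartheta(l)-\theta=-X_l/(\rho l)$, where
$$X_l=\sum_{t\le l}\chi_t(\varepsilon_t+f_t(x_t)),\qquad f_t=g-(\theta+\hat\theta_t)\hat p_t .$$
The $f_t$ are bounded, so $\delta_t=O_*(t^{-1/2}+T^{-1/4})$ and $\delta=O_*(T^{-1/4})$.

For $t$ in epoch $i$, let $\Pi_t$ project onto the first $M_i$ basis functions, and let $\bar\pi_t$ be the average of $\pi_u$ over epoch $i-1$. Then
$$\hat g_t=\Pi_t(g+\delta_t\bar\pi_t)+\xi_t+\delta_t\xi'_t.\tag{13}$$
The coefficients of $\xi_t$ and $\xi'_t$ are the conditionally centered averages of $(g(x_u)+\varepsilon_u)\phi_j(x_u)$ and $p_u\phi_j(x_u)$. Each of the two functions has norm $O_*(\sqrt{M_i/t})$, and its inner product with $g$ is $O_*(t^{-1/2})$. Its mean squared norm is at most $CM_i/t$, with $C$ independent of $\epsilon$. Since $\|g-\Pi_tg\|^2\le CM_i^{-r}$,
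$$\|\hat g_t-g\|+\|\hat p_t-p^*\|+\|f_t\|=O_*(t^{(\alpha-1)/2}+T^{-1/4}).\tag{14}$$
In particular, $X_l^0=\sum_{t\le l}\chi_t\varepsilon_t$ satisfies $\max_{l\le n_0}|X_l-X^0_l|=O_*(T^{\alpha/4})$.

We claim that
$$\rho^2\mathbb En_0\sim V,\qquad V\,\mathbb E\delta^2\to1,\qquad\mathbb E\big[\rho^2n_0+T\|p^\dagger-p^*\|^2\big]\le2V+\widetilde O(T^{\alpha/2}).\tag{15}$$

**Proof of (15).** Outside a negligible event, the projections defining $n_0$, $\vartheta(n_1)$ and $\hat\theta$ are inactive. Let $\zeta=n_0/n^*-1$. At $t=n_1+1$, (13) and (14) give
$$\langle\hat g_t-g,g\rangle=\langle\xi_t,g\rangle+\delta_t\langle p^*,g\rangle+O_*(T^{(\alpha-1)/2}).$$
Taylor expansion now yields $\zeta=\zeta^0+O_*(T^{(\alpha-1)/2})$, with $\zeta^0=O_*(T^{-1/4})$ a fixed linear combination of $\langle\xi_t,g\rangle$ and $X^0_{n_1}/n_1$. Hence $\zeta=O_*(T^{(\alpha-1)/4})$ and
$$\delta=-X^0_{n_0}/(\rho n^*)+O_*(T^{\alpha/4-1/2}).$$
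With Wald's identity, this proves the first two claims.

Given the history through $n_1$, the variable $X^0_{n_0}$ is $\mathcal N(X^0_{n_1},n_0-n_1)$. So $\mathbb E(X^0_{n_0})^3=3n^*\mathbb E[X^0_{n_1}\zeta]$, and $T\,\mathbb E\delta^3=\widetilde O(T^{\alpha/4})$. Since $T\|p^\dagger-p^*\|^2=V^2(\delta^2-2\kappa\delta^3)+O_*(1)$, we obtain
$$\begin{aligned}T\,\mathbb E\|p^\dagger-p^*\|^2&=\rho^2\mathbb E[(1-2\zeta)X_{n_0}^2]+\widetilde O(T^{\alpha/2})\\&=\rho^2\mathbb E[(1-2\zeta)(n_0+X_{n_1}^2-n_1)]+\widetilde O(T^{\alpha/2}).\end{aligned}$$

By (14), $\mathbb E(X_{n_1}^2-n_1)=\widetilde O(T^{\alpha/2})$. Up to the same error, $\mathbb E\zeta(X_{n_1}^2-n_1)$ equals $\mathbb E\zeta^0((X^0_{n_1})^2-n_1)$. The latter is zero, because $\zeta^0$ is affine in the Gaussian noise once contexts and signs are fixed. Finally, $n_0+(1-2\zeta)n_0=2n^*(1-\zeta^2)\le2n^*$. This proves (15).

### B.2. The base price

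From here on $\alpha<1/2$. Let $t\ge t_1=8c_2\sqrt T$, so that $\delta$ is determined before the previous epoch begins. By (14),
$$\|\hat\kappa\hat g_t-p^*\|_\infty\le\sqrt{2M_i}\,\|\hat\kappa\hat g_t-\Pi_tp^*\|+CM_i^{(1-r)/2}=O_*(T^{\alpha/2-1/4}).$$
So the projection in $\hat p_t$ is inactive outside a negligible event. Since $g+\delta p^\dagger=2\hat\theta p^\dagger$, equation (13) becomes
$$\hat p_t=\Pi_tp^\dagger+\hat\kappa(\xi_t+\delta\xi_t')+\hat\kappa\delta\,\Pi_t(\bar\pi_t-p^\dagger),\qquad\mathbb E[\xi_t\mid\delta]=\mathbb E[\xi'_t\mid\delta]=0.\tag{16}$$
The reset rule ensures $\|\pi_t-\hat p_t\|\le CT^{-1/4}$. Hence (14) and (16) give, for all $t$,
$$\|\hat p_t-p^\dagger\|=O_*(t^{(\alpha-1)/2}).\tag{17}$$
During the stages, they also give $\langle\hat p_t-p^\dagger,g\rangle=O_*(T^{-1/2})$, and $\phi_\star$ is within $O_*(\sqrt{N/T})$ of $g/\|g\|$. Consequently, during the stages,
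$$\sqrt n\,\langle\hat p_t-p^*,\phi_\star\rangle=e+O_*(1),\qquad e:=-\kappa\sqrt n\,\|p^*\|\,\delta.\tag{18}$$

### B.3. The stages

**Reduction to Gaussian data.** Outside a negligible event, $\phi=(\phi_j)_{j\in\mathcal H\cup\{\star\}}$ is orthonormal. Let $\gamma_j=\sqrt n\,g_j$ for $j\in\mathcal H$, so that $\sum_{\mathcal H}\gamma_j^2=O(N)$. Let $\gamma_\star=\sqrt n\langle g-(\theta+\hat\theta)\tilde p,\phi_\star\rangle$.

The residual in $z_k$ is $\varepsilon_t+h_t(x_t)$, where
$$h_t=2\hat\theta(p^\dagger-\tilde p)+\delta(\pi_t-p^\dagger)$$
is bounded and has norm $O_*(\sqrt{N/T})$. Replacing $h_t(x_t)\phi(x_t)$ by its conditional mean changes $z_k$ by $O_*(N/\sqrt T)$.

Let $G_k$ be the empirical Gram matrix of $\phi$ in stage $k$. We may write $n^{-1/2}\sum\varepsilon_t\phi(x_t)=G_k^{1/2}w_k$, with $w_k$ standard Gaussian and independent of the earlier history and the contexts. Moreover,
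$$\|G_k^{1/2}-I\|_F\le\|G_k-I\|_F=O_*(N/\sqrt T).$$
Finally, (18) gives $\delta\sqrt n\langle\hat p_t-\tilde p,\phi_\star\rangle=O_*(T^{-1/4})$. Together,
$$z_k=\gamma+\delta v_k+w_k+O_*(\varrho),\qquad\varrho=N/\sqrt T+T^{-1/4},\tag{19}$$
with the remainder measured in Euclidean norm.

Since $\mathbf 1^\top A_k^j\mathbf 1=0$, the sum $\sum_j\psi_k^j(\gamma_j\mathbf 1+w_{\cdot j})$ is $O_*(\sqrt N)$. Also, $\gamma_\star$ cancels from $S_k$. So whenever the data equal $\gamma+w_i+O_*(1)$, the resulting scores and corrections are $O_*(\sqrt N)$. Changing such data by $O_*(a)$, with $a\le1$, changes the scores and corrections by $O_*(a\sqrt N)$.

Because $T^{-1/4}\sqrt N$ is polynomially small, induction over the $K$ stages now shows two things.

1. Both $|v_k|$ and $S_k$ are $O_*(\sqrt N)$, so a reset is negligible.
2. Deleting the remainder in (19) changes them by $O_*(\varrho\sqrt N)$.

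**Regret of the corrections.** By (18) and Lemma 1, applied to $e+v_{k\star}$,
$$\begin{aligned}\sum_t\big(\|\pi_t-p^*\|^2-\|\hat p_t-p^*\|^2\big)={}&\sum_{j\in\mathcal H}\big(|v_{\cdot j}-\kappa\gamma_j\mathbf 1|^2-K\kappa^2\gamma_j^2\big)\\&+\sum_k\omega_k\big(2\sqrt K\,eS_k+S_k^2+J_k\big)+O_*(\sqrt N),\end{aligned}\tag{20}$$
where $J_k=\sum_{i\le k}(v_{i\star}-\bar v_{k\star})^2$. We have $e=O_*(T^{1/4})$, and $T^{1/4}\varrho\sqrt N$ is polynomially smaller than $N$. We may therefore evaluate (20) with no remainder in (19) and no resets.

Write $S_k^{\mathcal H}=\hat\kappa\sum_j\psi^j_k(z_{\cdot j})$ and $z^0_j=\gamma_j\mathbf 1+w_{\cdot j}$. Then $z_{\cdot j}=(I-\delta\hat\kappa\Lambda^j)^{-1}z^0_j$ is a polynomial in $\delta\hat\kappa$. Put
$$B_k=\kappa^2\sum_j\mathbb E\,\nabla\psi_k^j(z_j^0)\cdot\Lambda^jz_j^0,\qquad B'_k=\kappa^2\sum_j\mathbb E\,\psi_k^j(z^0_j)^2.$$
Expanding gives $\mathbb E[S^{\mathcal H}_k\mid\delta]=\delta B_k+O(\delta^2N)$ and $\mathbb E(S_k^{\mathcal H})^2=B'_k+o(N)$.

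For the direction $\star$, use the Helmert contrasts $\check w_i=\sqrt{(i-1)/i}\,(w_{i\star}-\bar w_{i-1,\star})$, and define $\check v_i$ likewise. The $\check w_i$, $i\ge2$, are independent standard Gaussians, and
$$S_k=S_k^{\mathcal H}+\sum_{i=2}^k\check v_i\check w_i+\delta J_k,\qquad J_k=\sum_{i=2}^k\check v_i^2 .$$
Each $\check v_i$ is a function of $\delta$, the noise at frequencies in $\mathcal H$, and $\check w_2,\dots,\check w_{i-1}$. Given $\delta$ and that noise, the middle sum is a martingale. Hence
$$\mathbb ES_k^2=B'_k+\mathbb EJ_k+o(N),\qquad\mathbb E\,\delta S_k=\mathbb E\,\delta^2(B_k+J_k)+o(N/\sqrt T).$$

Setting $\delta=0$ and $\hat\kappa=\kappa$ changes $J_k$ by $O_*(N^{3/2}T^{-1/4})$ and makes it independent of $\delta$. By (15) and $Kn\sim T$, it follows that
$$\mathbb E[\sqrt K\,eS_k]=-B_k-\mathbb EJ_k+o(N).$$
The terms $\mathbb EJ_k$ thus cancel in (20), whose expectation is, by (5),
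$$\kappa^2\sum_{j\in\mathcal H}\big(C_0^j+(C_1^j-1)Tg_j^2\big)+o(N).\tag{21}$$

### B.4. Summation

Since $|v_k|=O_*(\sqrt N)$, the bound (17) also holds for $\pi_t$. Expand $\|\hat p_t-p^*\|^2$ around $p^\dagger$.

The cross terms with $t<t_1$ sum to $\widetilde O(T^{\alpha/4})$. For $t\ge t_1$, use (16) and the fact that $p^\dagger-p^*$ is a multiple of $g$ determined by $\delta$. This gives
$$\big|\mathbb E\langle\hat p_t-p^\dagger,p^\dagger-p^*\rangle\big|=\widetilde O\big(T^{-1/4}t^{\alpha-1}+T^{-1/2}t^{(\alpha-1)/2}\big),$$
which sums to $o(N)$. Again by (16),
$$\sum_t\mathbb E\|\hat p_t-p^\dagger\|^2\le\kappa^2T\sum_{j>N_0}g_j^2+C\sum_iM_i+C\sum_{i:M_i<N_0}2^iM_i^{-r}+o(N).$$
The two middle sums are at most $C\epsilon\log(1/\epsilon)N$. Combining this with (12), (15), (21) and (6),
$$R^\pi(T)/\theta\le2V+\kappa^2\Big[\sum_{j\in\mathcal H}\Psi^\#(y_j)+T\sum_jy_jg_j^2\Big]+C\epsilon\log(1/\epsilon)N+o(N).$$
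The theorem follows from (4) and $2\theta V=\|p^*\|\sqrt T$. ∎

## Appendix C. Proof of Theorem 2

### C.1. The prior

Let $f=\Psi$, and let $s(u)$ maximize $f(s)-u^rs$ for $0<u<1$. This function is nonincreasing, and $\frac d{du}f^\#(u^r)=-ru^{r-1}s(u)$ almost everywhere. Integration by parts gives $\int u^rs=I_f/r$ and $\int f(s)=I_f(1+1/r)$.

Fix $\epsilon>0$. Dilating by $(r/I_f)^\alpha$ and approximating from below produces a step function $s$, compactly supported in $(0,\infty)$, and an $\eta>0$ such that
$$(1+\eta)\int u^rs(u)\,du<1,\qquad\int f(s(u))\,du>\Gamma[f]-\epsilon .$$
Each step, of height $s_B>0$, defines a block $B$ of indices $j$ with $j/N$ in that step. Adjust the endpoints so that each block consists of whole cosine–sine pairs. Then $\sum_{j\in B}\phi_j^2=|B|$. In this appendix, $\mathcal H$ is the union of the blocks.

Draw $\theta$, $\gamma_1$ and the variables $\tau_B/T$ independently, with raised-cosine densities on fixed intervals chosen so that:

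- $T/\tau_B\in[s_B,(1+\eta)s_B]$;
- $\theta\in[\underline\theta,\overline\theta]$, and $p_0=\kappa\gamma_1$ stays in a compact subset of $(p_-,p_+)$;
- $(\mathbb E\kappa)^2\ge(1-\epsilon)\mathbb E\kappa^2$.

Call these variables $\Theta$. Given $\Theta$, draw independent $\gamma_j\sim\mathcal N(0,1/\tau_j)$, where $\tau_j=\tau_B$ for $j\in B$. Set $g=\gamma_1+\sum_{\mathcal H}\gamma_j\phi_j$.

Assumption 1 holds outside a negligible event. For the ellipsoid, this is chi-square concentration. For the range of $p^*$, the random series has pointwise variance $O(N/T)$, and a union bound over a polynomially fine grid applies.

Expectations now include the prior. Treat the policy's randomness as part of the data, and let $\pi_t(\cdot)$ be its price function. We may assume $\mathcal E_T^\pi\le\Gamma$. Then, with $D=\sqrt T+N$,
$$\sum_t\mathbb E\|\pi_t-p_0\|^2=O(D).\tag{22}$$
Decompose $\pi_t-p_0=e_t+\sum_{\mathcal H}v_{tj}\phi_j+\pi_t^\perp$ orthogonally, so that
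$$\mathbb E[R^\pi/\theta]=\sum_t\mathbb E\Big[e_t^2+\sum_{j\in\mathcal H}(v_{tj}-\kappa\gamma_j)^2+\|\pi_t^\perp\|^2\Big].\tag{23}$$
We apply Lemma 1 to $(e_t)$ with $K=T$. By (7), the indices $k<T/\log^2T$ have total weight $O(T^{-q})$ for every $q$. It suffices to estimate the terms with $k\ge T/\log^2T$.

### C.2. A score in a data-dependent direction

Fix such a $k$, and let $P_{kj}=\sum_{t\le k}v_{tj}$. Define
$$q_1=p_0+\bar e_k,\qquad q_j=\frac{P_{kj}}{k+\tau_j}\ \ (j\in\mathcal H),\qquad q=\sum_jq_j\phi_j .$$
These depend only on the data and the $\tau_B$. Holding those fixed, let $\partial=\partial_\theta+\sum_jq_j\partial_{\gamma_j}$. Let $\ell_k$ be $-\partial$ applied to the log joint density of the parameters and the first $k$ periods.

Integration by parts gives $\mathbb E\,G\ell_k=\mathbb E\,\partial G$ for the functions $G$ used below. Boundary terms vanish because the prior densities and their derivatives do. With $F_k=\sqrt T\,\hat e_k$, and using $\partial p_0=\kappa(\bar e_k-p_0)$ and $\partial\varepsilon_t=p_t-q(x_t)$, we obtain
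$$\mathbb EF_k\ell_k=\sqrt T\,\mathbb E\kappa(p_0-\bar e_k),\qquad\mathbb E\kappa\ell_k=O(1),\tag{24}$$
$$\mathbb E\ell_k^2=\mathbb E\Big[\sum_{t\le k}(p_t-q(x_t))^2+\sum_{j\in\mathcal H}\tau_jq_j^2\Big]+O(1).$$

Let $\phi=(\phi_j)_{j\in\{1\}\cup\mathcal H}$, and let $\mathbf q$ be the coefficient vector of $q-p_0$. It is bounded, and $\mathbb E|\mathbf q|^2=O(D/k)$. Put
$$\Delta=\sum_{t\le k}\big(\phi(x_t)\phi(x_t)^\top-I\big),\qquad\mathbf u=\sum_{t\le k}\big[(p_t-p_0)\phi(x_t)-\langle\pi_t-p_0,\phi\rangle\big].$$
By (22), $\mathbb E|\mathbf u|^2=O(ND)$.

The matrix Bernstein inequality [16] applies to independent centered symmetric $h\times h$ matrices with $\|Y_t\|\le M$ and $\|\sum\mathbb EY_t^2\|\le v$. It states that $\mathbb P(\|\sum Y_t\|\ge x)\le2h\exp(-x^2/(2v+2Mx/3))$. Here $M=O(N)$ and $v=O(kN)$, so $\|\Delta\|\le\sqrt{kN}\log T$ outside a negligible event.

Replacing $(p_t-q(x_t))^2$ by $\|\pi_t-q\|^2$ therefore changes $\mathbb E\ell_k^2$ by
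$$\big|\mathbb E[\mathbf q^\top\Delta\mathbf q-2\mathbf q\cdot\mathbf u]\big|=\widetilde O(D\sqrt{N/T})=o(N).$$
Thus
$$\mathbb E\ell_k^2=\mathbb E\Big[J_k+\sum_{t\le k}\|\pi_t^\perp\|^2+\sum_{j\in\mathcal H}\Big(\sum_{t\le k}v_{tj}^2-\frac{P_{kj}^2}{k+\tau_j}\Big)\Big]+o(N).\tag{25}$$

Let $\mathcal X=\sum_k\omega_k\mathbb E(F_k-\ell_k)^2$. The second identity of Lemma 1 and (24) give
$$\Big|\sqrt T\sum_k\omega_k\mathbb E\kappa\bar e_k\Big|\le C\log^2T\,(1+\sqrt{\mathcal X})\le\tfrac\epsilon2\mathcal X+o(N).$$
Insert $F_k^2=(F_k-\ell_k)^2+2F_k\ell_k-\ell_k^2$ into the first identity, and use (23)–(25). The terms in $\pi_t^\perp$ have a nonnegative total, so
$$\mathbb E[R^\pi/\theta]\ge2\sqrt T\,\mathbb E\kappa p_0+(1-\epsilon)\mathcal X+\sum_{j\in\mathcal H}\mathcal C_j-o(N),\tag{26}$$
where
$$\mathcal C_j=\sum_t\mathbb E(v_{tj}-\kappa\gamma_j)^2-\sum_k\omega_k\mathbb E\Big[\sum_{t\le k}v_{tj}^2-\frac{P_{kj}^2}{k+\tau_j}\Big].$$

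### C.3. Reduction to linear policies

Condition on $\Theta$ and fix $j\in B$. The variables $w_t=\varepsilon_t\phi_j(x_t)$ are orthonormal and orthogonal to $\gamma_j$. So $\gamma_j$ and $z_t=\gamma_j+w_t$ have the same second moments as in A.2.

The derivative in $\gamma_j$ of the log joint density through period $k$ is
$$Y_{kj}=\sum_{t\le k}w_t-\tau_j\gamma_j .$$
Hence $v_{tj}$ is orthogonal to $Y_{t-1,j}$. It is also orthogonal to $w_t,\dots,w_T$. Within the span of $\gamma_j,w_1,\dots,w_T$, the orthogonal complement of these variables is the span of $z_1,\dots,z_{t-1}$. The projection of $v_{\cdot j}$ onto the full span is therefore $\Lambda^{j,\Theta}z$, with $\Lambda^{j,\Theta}$ strictly lower triangular.

The residual $v'$, with partial sums $P'$, contributes $\sum_tm_t\mathbb Ev_t'^2+\sum_k\omega_k\mathbb EP_k'^2/(k+\tau_j)\ge0$. Let $\bar\Lambda_B$ be the average of $\Lambda^{j,\Theta}$ over $j\in B$ and $\Theta$. Monotonicity and convexity of (9) give
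$$\sum_{j\in B}\mathcal C_j\ge|B|\,\mathcal J^0_T(\bar\Lambda_B,\mathbb E\kappa;s_B).\tag{27}$$
With $Z_{kj}=\sum_{t\le k}z_t$ and $\nu_B=k(k+\tau_B)/\tau_B$, we also have
$$\sum_{j\in B}\mathbb E[P_{kj}Z_{kj}/\nu_B]=|B|\,c_k(\bar\Lambda_B).\tag{28}$$

### C.4. The unknown variances

Fix $k$, and let $H_B=\sum_{j\in B}(Z_{kj}^2/\nu_B-1)$. Integration by parts in $\gamma_j$ shows that
$$Y_{kj}^2-\tau_j-\sum_{t\le k}\phi_j(x_t)^2\qquad\text{and}\qquad\gamma_jY_{kj}+1$$
have mean zero given $\Theta$ and the data through period $k$. Since $Z_{kj}=Y_{kj}+(k+\tau_j)\gamma_j$,
$$\mathbb EF_kH_B=\mathbb E\Big[F_k\,\frac{k+\tau_B}k\sum_{j\in B}(\tau_B\gamma_j^2-1)\Big]=\mathbb EF_k\zeta_B,$$
where
$$\zeta_B=\frac{\big(2\tau(k+\tau)\varpi_B(\tau)\big)'}{k\,\varpi_B(\tau)}\bigg|_{\tau=\tau_B}$$
and $\varpi_B$ is the density of $\tau_B$. The last equality is integration by parts in $\tau_B$, on which $F_k$ does not depend when the data are fixed. We have $\mathbb E\zeta_B^2=\widetilde O(1)$.

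Next, $\partial Z_{kj}=P_{kj}+(\mathbf u-\Delta\mathbf q)_j$ and $\partial\zeta_B=0$. So (28) and the Cauchy–Schwarz inequality give
$$\mathbb E(F_k-\ell_k)(H_B-\zeta_B)=-\mathbb E\,\partial H_B=-2|B|\,c_k(\bar\Lambda_B)+\widetilde O(N\sqrt{D/T}).$$

Given $\Theta$ and the contexts, $(Z_{kj})_{j\in\mathcal H}$ is centered Gaussian with covariance $\operatorname{diag}(\nu)+\Delta_{\mathcal H\mathcal H}$. Each diagonal block of $\Delta$ has trace zero, and $\mathbb E\|\Delta\|_F^2=O(kN^2)$. Therefore
$$\mathbb EH_BH_{B'}=2|B|\mathbf 1_{\{B=B'\}}+O(N^2/k).$$
There are finitely many blocks, each of size of order $N$. Projecting $F_k-\ell_k$ onto the variables $H_B-\zeta_B$ and summing over $k$ yields
$$\mathcal X\ge(1-\epsilon)\sum_B2|B|\sum_k\omega_kc_k(\bar\Lambda_B)^2-o(N).\tag{29}$$

Combine (26), (27) and (29), and use (10), homogeneity and Lemma 2. This gives
$$\mathbb E[R^\pi/\theta]\ge2\sqrt T\,\mathbb E\kappa p_0+(1-\epsilon)^2(\mathbb E\kappa)^2(\Gamma-\epsilon)N-o(N).$$
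On the other hand, $\|p^*\|\le p_0+\|p^*-p_0\|^2/(2p_0)$, so the definition of $\mathcal E_T^\pi$ gives
$$\mathbb E[R^\pi/\theta]\le2\sqrt T\,\mathbb E\kappa p_0+N\mathcal E_T^\pi\,\mathbb E\kappa^2+o(N).$$
Hence $\mathcal E^\pi_T\ge(1-\epsilon)^3(\Gamma-\epsilon)-o(1)$, uniformly in $\pi$. Let $\epsilon\to0$. ∎

## Appendix D. Proofs of Theorems 3 and 4

### D.1. Proof of Theorem 3

Condition on step 1 of Algorithm 2. Put
$$q_{t,j}=\frac{\sum_{i\le t}\langle\pi_i,\phi_j\rangle}{t+\tau_j},\qquad\eta_t=\hat g_t-g-\delta q_t,\qquad\mathcal R=\sum_{t<T}\mathbb E\|\eta_t\|^2 .$$
Note that $\|q_t\|\le\overline p$. For finite $\tau_j$, the update gives $(t+\tau_j)\eta_{t,j}=M_{t,j}-\tau_jg_j$, where $M_{\cdot,j}$ is a martingale with $\mathbb EM_{t,j}^2\le t+C(\mathcal R+T\delta^2)$. For infinite $\tau_j$, $\eta_{t,j}=-g_j$.

For $j\ge2$ with $y_j<1$, comparison with integrals gives
$$\sum_{t<T}\frac{\tau_j^2}{(t+\tau_j)^2}\le1+Ty_j,\qquad\sum_{t<T}\frac t{(t+\tau_j)^2}=y_j-1-\log y_j+O(1/\tau_j).$$
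Here $y-1-\log y=f^\#(y)$, and $\sum_j1/\tau_j\to0$. The index $j=1$ contributes $O(\sqrt N)$ to these bias and variance terms. So (4) gives
$$\mathcal R\le\Gamma_0N+o(N+T\delta^2).$$

Projection onto the price range can only reduce the error, so
$$\|\pi_{t+1}-p^*\|\le\hat\kappa\,\|\eta_t-\delta p^*+\delta(q_t-p^*)\|.\tag{30}$$
Taking $\delta=0$ proves the statement for known $b$.

In general, (30) first shows that $\sum_t\mathbb E\|\pi_t-p^*\|^2=O(N+T\delta^2)$. Hardy's inequality and the bias bound above give the same estimate for $\sum_t\mathbb E\|q_t-p^*\|^2$. Also,
$$\sum_t|\mathbb E\langle\eta_t,g\rangle|=\sum_t\sum_j\frac{\tau_jg_j^2}{t+\tau_j}=O(N\log T).$$
Square (30), sum over $t$, and average over step 1. The result is at most
$$\kappa^2\Gamma_0N+V^2\mathbb E\delta^2+o(N+\sqrt T).$$
By (14) and (15), both $V^2\mathbb E\delta^2$ and the contribution of step 1 to $R^\pi/\theta$ equal $V+o(\sqrt T)$. Since $\sqrt T=O(N)$ when $d\ge2\beta$, the theorem follows. ∎

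### D.2. Proof of Theorem 4

Use the prior of C.1 with $f=\log(1+\cdot)$, and reveal $\Theta$ to the seller. As in C.3,
$$\mathbb E[(v_{tj}-\kappa\gamma_j)Y_{t-1,j}\mid\Theta]=\kappa,\qquad\mathbb E[Y_{t-1,j}^2\mid\Theta]=t-1+\tau_j .$$
By the Cauchy–Schwarz inequality, for $j\in B$,
$$\sum_t\mathbb E[(v_{tj}-\kappa\gamma_j)^2\mid\Theta]\ge\kappa^2\log(1+T/\tau_j)\ge\kappa^2\log(1+s_B).$$
Summing over $j$ in (23) gives $\mathbb E[R^\pi/\theta]\ge(\Gamma_0-\epsilon-o(1))N\,\mathbb E\kappa^2$. Instances outside Assumption 1 contribute $o(1)$, and $\epsilon$ is arbitrary. ∎
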